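# Critical Dimensions for the Continuity of Optimal States in State Constrained Control of Elliptic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the space dimensions in which optimality forces continuity of the state for two classes of linear-quadratic elliptic control problems with smooth data, pointwise state constraints and no control constraints. For Neumann boundary control of finitely many scalar equations, coupled by the cost and by one linear state constraint, the optimal state is Hölder continuous up to the boundary for $3\le d\le 5$ and can be unbounded for every $d\ge 6$. For distributed control of a second order system, acting on all components in the whole domain, with a convex state constraint, the optimal state is locally Hölder continuous for $d\le 6$ and can be unbounded for every $d\ge 7$. The counterexamples have constant leading coefficients and a Slater point. We also give a scalar fourth order obstacle problem with constant coefficients and a smooth obstacle whose solution is unbounded, in every dimension $d\ge 13$.

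**AMS MSC 2020:** 49K20, 49N60, 35J86

**Keywords:** optimal control, state constraints, discontinuous states, elliptic systems, obstacle problem

## 1 Introduction

The classical theory of pointwise state constraints works with continuous states (cf. [1, 4]). Square integrable controls no longer guarantee continuity in dimension $d\ge 3$ for Neumann boundary control, and in dimension $d\ge 4$ for distributed control. Schiela [16] showed that convex problems of this kind still have measure valued Lagrange multipliers. His theory leaves open whether the *optimal* state is ever discontinuous when the data are smooth. This question decides whether complementarity has its classical meaning, and whether uniform approximation of the optimal state by continuous functions is possible at all.

For distributed control of a scalar equation, optimal solutions are known to have additional regularity (cf. [5] for elliptic and [6] for parabolic equations). The same holds for the closely related biharmonic obstacle problem, whose solutions are locally $C^{1,1}$ in every dimension [9, 3]. Such pointwise results draw on positivity properties of scalar second order operators. Without positivity, difference quotients still give one additional derivative in $L_2$ [8, 14]. Continuity is also known for variational inequalities for second order systems with one half-space constraint [10].

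In this work we answer the question for two classes of linear-quadratic problems with several state components and smooth data, described in Section 2. In both classes optimality extends the range of continuity by exactly three dimensions.

| | all states continuous | optimal state continuous | optimal state can be unbounded |
|---|---|---|---|
| boundary control | $d\le 2$ | $d\le 5$ (Theorem 4.2) | $d\ge 6$ (Theorem 5.2) |
| distributed control | $d\le 3$ | $d\le 6$, in the interior (Theorem 3.2) | $d\ge 7$ (Theorem 7.3) |

The dimensions $5$ and $6$ in the middle column are borderline cases, in which one additional derivative does not suffice. The boundary control counterexample consists of three scalar equations and one inequality. The distributed one needs two inequalities. In Section 8 we add a distributed example with one inequality in higher dimensions. It shows that Frehse's theorem [9] fails for general fourth order elliptic operators with constant coefficients, and that even boundedness is lost.

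Unbounded solutions of elliptic problems can be caused by discontinuous coefficients [7] or by conical boundary points [15]. The latter phenomenon is connected with sign changes of fundamental solutions, which are studied in [12]. In our examples the domain, the coefficients and the bounds are smooth, and the singularity is created by the constraint. We know of no earlier example of this kind in state constrained elliptic control.

## 2 Two Convex Optimal Control Problems

Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary $\Gamma$. Smooth always means $C^\infty$. States and controls take values in $\mathbb R^N$, and we minimize

$$j(u,y)=\frac\sigma2\|y-y_d\|_{L_2(\Omega)}^2+\frac12\int u\cdot Ru .$$

Here $\sigma\ge0$, $y_d$ is smooth on $\overline\Omega$, and $R$ is a constant symmetric positive definite matrix. The last integral extends over the set where the control acts. The distributed control problem reads

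$$\min_{u\in L_2(\Omega)} j(u,y)\quad\text{s.t.}\quad Ay=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad y-\psi\in K\ \text{ a.e. in }\Omega. \tag{D}$$

**Assumption 2.1** (Distributed control)**.**

(i) $A$ is an elliptic $N\times N$ system of second order with smooth coefficients on $\overline\Omega$, and $A:H^2(\Omega)\cap H_0^1(\Omega)\to L_2(\Omega)$ is an isomorphism.

(ii) $K\subset\mathbb R^N$ is closed and convex, and $\psi:\overline\Omega\to\mathbb R^N$ is smooth.

(iii) There is a feasible point.

Inequalities $b_i\cdot y\ge\psi_i$ with linearly independent $b_i\in\mathbb R^N$ and smooth $\psi_i$ are a special case. The boundary control problem reads

$$\min_{u\in L_2(\Gamma)} j(u,y)\quad\text{s.t.}\quad A_ky_k=0\ \text{ in }\Omega,\quad \partial_{A_k}y_k=u_k\ \text{ on }\Gamma\quad(1\le k\le N),\qquad b\cdot y\ge\psi\ \text{ in }\Omega. \tag{B}$$

The equations are understood weakly in $H^1(\Omega)$, and $\partial_{A_k}$ is the conormal derivative.

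**Assumption 2.2** (Boundary control)**.**

(i) $d\ge3$ and $A_k=-\operatorname{div}(a_k\nabla\,\cdot\,)+c_k$ with smooth coefficients on $\overline\Omega$. The matrices $a_k$ are symmetric positive definite, $c_k\ge0$, and $c_k\not\equiv0$.

(ii) $b\in\mathbb R^N\setminus\{0\}$, and $\psi:\overline\Omega\to\mathbb R$ is smooth.

For $N=1$ and $d=3$ this includes the model problem of [16, Section 6] with smooth data. By the maximum principle, the constant control $u=tb$ gives $b\cdot y\ge\psi+1$ for large $t$. So (B) always has a Slater point.

Under these assumptions each problem has a unique minimizer $(u_*,y_*)$. By convexity, a feasible pair $(u_*,y_*)$ is the minimizer if and only if

$$\int Ru_*\cdot(u-u_*)+\sigma\int_\Omega(y_*-y_d)\cdot(y-y_*)\ge0\qquad\text{for all feasible }(u,y). \tag{1}$$

All our counterexamples have $\sigma=0$, so that the bound $\psi$ is their only inhomogeneous datum. Norms without a subscript are $L_2$-norms.

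## 3 Continuity of Optimal States for Distributed Control

We use difference quotients as in [8], and keep track of where the error terms are located. This will allow us to apply the hole filling technique of Widman [18].

**Lemma 3.1.** *Suppose that Assumption 2.1 holds. Set $z=y_*-\psi$, $F=A\psi$ and $g=\sigma(y_*-y_d)$. Then $z\in H^3_{loc}(\Omega)$. Consider concentric balls with $B_{3r}\Subset\Omega$ and $r\le1$. Let $\zeta\in C_c^\infty(B_{2r})$ satisfy $0\le\zeta\le1$, $\zeta=1$ on $B_r$, and $|\nabla^l\zeta|\le Cr^{-l}$ for $l=1,2$. Then*

$$\|\nabla^2(\zeta^2\nabla z)\|\le Cr^{-2}\|\nabla z\|_{L_2(B_{2r}\setminus B_r)}+CZ_r, \tag{2}$$

*where $Z_r=\|z\|_{H^2(B_{3r})}+\|F\|_{H^1(B_{3r})}+\|g\|_{L_2(B_{3r})}$ and $C$ does not depend on the ball.*

*Proof.* Replacing $A$ by $R^{1/2}A$, we may assume that $R$ is the identity. For a unit vector $e$ and $0<h<r$ let $Df=(f(\cdot+he)-f)/h$, with adjoint $D^*f=(f(\cdot-he)-f)/h$. Put $w=Dz$, $\varphi=\zeta^4w$ and $v=-D^*\varphi$. Then

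$$h^2v(x)=\zeta^4(x)\big(z(x+he)-z(x)\big)+\zeta^4(x-he)\big(z(x-he)-z(x)\big).$$

For $0<t\le h^2/2$ the values of $z+tv$ are convex combinations of values of $z$. Hence $y_*+tv$ is feasible, and (1) gives

$$\int (Az+F)\cdot AD^*\varphi+g\cdot D^*\varphi\le0.$$

Up to a translation, the commutators of $A$ with $D$ and $D^*$ are second order operators whose coefficients are bounded uniformly in $h$. Moving $D^*$ to the first factor and using Poincaré's inequality for $\varphi$, we obtain

$$\int Aw\cdot A\varphi\le CZ_r\|\nabla^2\varphi\|. \tag{3}$$

Define

$$E_0=r^{-2}\|w\|_{L_2(B_{2r}\setminus B_r)},\qquad E_1=\big\|\zeta|\nabla\zeta|\nabla w\big\|,\qquad E_2=\|\nabla^2(\zeta^2w)\|.$$

Integration by parts and the product rule show that

$$E_1^2\le CE_0\big(\|\zeta^2\nabla^2w\|+E_1\big)\le CE_0(E_0+E_1+E_2).$$

Thus $E_1\le\varepsilon E_2+C_\varepsilon E_0$ for every $\varepsilon>0$, and $\|\nabla^2\varphi\|\le C(E_0+E_2)$. The product rule also yields

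$$A\varphi=\zeta^2\big(A(\zeta^2w)+f_1\big),\qquad \zeta^2Aw=A(\zeta^2w)+f_2,\qquad \|f_1\|+\|f_2\|\le C(E_0+E_1).$$

Since $E_2\le C\|A(\zeta^2w)\|$ by Assumption 2.1(i), inequality (3) implies

$$E_2^2\le C(E_0+E_1)^2+CZ_r(E_0+E_2).$$

With a small $\varepsilon$ we conclude $E_2\le C(E_0+Z_r)$. The limit $h\to0$ proves both assertions. □

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $d\le6$. Then the optimal state of* (D) *is locally Hölder continuous in $\Omega$.*

*Proof.* For $d\le5$ this follows from $z\in H^3_{loc}$ and the Sobolev embedding. Let $d=6$, and consider small balls with centers in a compact subset of $\Omega$. Since $H^3_{loc}\subset W^{2,3}_{loc}$, Hölder's inequality gives $Z_r\le Cr$.

On the left of (2) we use the Sobolev inequality $\|f\|_{L_6}\le C\|\nabla^2f\|$ for compactly supported $f$. On the right we use Hölder's inequality. For $\phi(r)=\int_{B_r}|\nabla z|^6$ this gives

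$$\phi(r)\le C\big(\phi(2r)-\phi(r)\big)+Cr^6,\qquad\text{hence}\qquad \phi(r)\le\frac{C}{C+1}\,\phi(2r)+r^6 .$$

By iteration, $\phi(r)\le Cr^{6\beta}$ for some $\beta\in(0,1)$. Morrey's Dirichlet growth theorem yields $z\in C^{0,\beta}_{loc}(\Omega)$. □

## 4 Continuity of Optimal States for Boundary Control

The variations of Section 3 are not available for (B), because they violate the equation in the interior. We work with the multiplier instead. The decisive estimate (6) below is a pointwise form of the observation of [16] that the multiplier can be applied to all states.

Let $G_k$ be the Neumann function of $A_k$. The solution operator $S=(S_1,\dots,S_N)$ acts componentwise by

$$S_kv(x)=\int_\Gamma G_k(x,\zeta)v(\zeta)\,d\zeta.$$

We write $I$ for the corresponding operator with kernel $|x-\zeta|^{2-d}$. A smooth vector field $X$ on $\overline\Omega$ is called *tangential* if it is tangent to $\Gamma$. Gradients of functions on $\Gamma$ are tangential gradients. The following kernel estimates are standard.

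**Lemma 4.1.** *Suppose that Assumption 2.2(i) holds. For $x\in\Omega$ and $\zeta\in\Gamma$,*

$$c|x-\zeta|^{2-d}\le G_k(x,\zeta)\le C|x-\zeta|^{2-d},\qquad |\nabla_{x,\zeta}G_k(x,\zeta)|\le C|x-\zeta|^{1-d} \tag{4}$$

*with $c>0$. If $X$ is tangential and $v\in C^2(\Gamma)$, then*

$$|XS_kv|+|X^2S_kv-S_kX^2v|\le C\,I\big(|v|+|\nabla v|\big)\quad\text{in }\Omega. \tag{5}$$

*Proof.* $S_k$ is a Poisson operator (cf. [2, 11]). In boundary coordinates $(x',x_d)$ its kernel is, up to a smooth function, $\int e^{i(x'-\zeta)\cdot\xi}s(x,\xi)\,d\xi$, where

$$|\partial_{x'}^\beta\partial_{x_d}^l\partial_\xi^\alpha s|\le C(1+|\xi|)^{-1+l-|\alpha|}(1+x_d|\xi|)^{-n}\qquad\text{for all }\alpha,\beta,l,n.$$

A dyadic decomposition in $\xi\in\mathbb R^{d-1}$ gives

$$|\nabla^l_{x,\zeta}(\partial_{x'}+\partial_\zeta)^\beta G_k|\le C|x-\zeta|^{2-d-l}\qquad\text{for all }l,\beta.$$

The operator $X_x+X_\zeta$ preserves this family of bounds. Indeed, it is a smooth combination of the operators $\partial_{x_i}+\partial_{\zeta_i}$, $i<d$, and of derivatives with smooth coefficients that vanish at $x=\zeta$.

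Integration by parts on $\Gamma$ shows that $XS_k=S_kX+S'$ and $XS'=S'X+S''$. The kernels of $S'$ and $S''$ are $(X_x+X_\zeta+\operatorname{div}_\Gamma X)^lG_k$ with $l=1,2$. This proves (5) and the upper bounds in (4).

Near the diagonal, $G_k$ differs by $o(|x-\zeta|^{2-d})$ from the half-space kernel with frozen leading coefficients, which is twice the fundamental solution. Away from the diagonal, $G_k$ is continuous, and it is positive by the strong maximum principle and Hopf's lemma. This gives the lower bound. □

**Theorem 4.2.** *Suppose that Assumption 2.2 holds. Then the optimal control of* (B) *belongs to $H^1(\Gamma)$. If $d\le5$, the optimal state is Hölder continuous on $\overline\Omega$.*

*Proof.* *Step 1: Penalization.* For $\delta>0$ we drop the state constraint and add $\frac1{2\delta}\|(\psi-b\cdot y)_+\|^2$ to the cost. Let $(u,y)$ be the minimizer and set $m=(\psi-b\cdot y)_+/\delta$. Then

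$$Ru=p+p^0,\qquad p=S^*(bm),\qquad p^0=-\sigma S^*(y-y_d).$$

Here $S^*f$ is the trace of the solution of the Neumann problems with right hand side $f$ and zero boundary data. An elliptic bootstrap shows that $m$ is Lipschitz continuous, $u,p,p^0\in C^2(\Gamma)$, and $y\in C^3(\overline\Omega)$.

From now on all constants are independent of $\delta$. Comparison with $u_*$ bounds the penalized cost by $j(u_*,y_*)$. So $u$ is bounded in $L_2(\Gamma)$, and its weak limit points as $\delta\to0$ are feasible and optimal. Hence $u\rightharpoonup u_*$. Moreover, $y$ is bounded in $H^1(\Omega)$, so $p^0$ is bounded in $H^{5/2}(\Gamma)$ and $p$ is bounded in $L_2(\Gamma)$. Since $m\ge0$ and some $b_k$ is nonzero, (4) yields

$$I^*m\le C|p|\quad\text{on }\Gamma. \tag{6}$$

*Step 2: A weighted inequality.* Fix $x_0\in\Gamma$ and $0\le\varepsilon\le1/2$. Set

$$\rho(x)=|x-x_0|,\qquad w=\rho^{-\varepsilon},\qquad \bar w=w+|\nabla w|,\qquad V=1+|u|+|\nabla u|.$$

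Constants will also be independent of $x_0$ and $\varepsilon$. Let $X$ be tangential and $f=b\cdot y-\psi$. By the definition of $m$ we have $Xf\,Xm\le0$ a.e. Integration by parts produces no boundary term, so

$$0\le-\int_\Omega w\,Xf\,Xm=\int_\Omega m\big(wX^2f+(Xw+w\operatorname{div}X)Xf\big).$$

With (5) and $q=S^*(bwm)$ it follows that

$$-\int_\Gamma q\cdot X^2u\le C\int_\Omega\bar w\,m\,IV. \tag{7}$$

The terms that contain $\psi$ are covered because $I1\ge c>0$. Define

$$J(\zeta)=\int_\Omega\left(\frac{|w(x)-w(\zeta)|}{|x-\zeta|}+\bar w(x)\right)\frac{m(x)}{|x-\zeta|^{d-2}}\,dx .$$

As $wm\in L_s(\Omega)$ for some $s>d$, we have $q\in C^1(\Gamma)$, and (4) gives $|q|+|Xq-wXp|\le CJ$. Integrating by parts on the left of (7), we find

$$\int_\Gamma w\,Xp\cdot Xu\le C\int_\Gamma VJ.$$

We sum over finitely many tangential fields that span every tangent space of $\Gamma$, and insert $p=Ru-p^0$. The result is

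$$\int_\Gamma w|\nabla u|^2\le C\int_\Gamma w|\nabla p^0|^2+C\int_\Gamma VJ. \tag{8}$$

For $\varepsilon=0$ we have $J=I^*m\le C|p|$. So (8) bounds $u$ in $H^1(\Gamma)$, which proves the first assertion.

*Step 3: The borderline case $d=5$.* Let $\varepsilon>0$ and $E=\|w^{1/2}V\|$. Now $u$ is bounded in $H^1(\Gamma)\subset L_4(\Gamma)$, and $p^0$ is bounded in $H^{5/2}(\Gamma)\subset W^{1,8}(\Gamma)$. Therefore (8) gives

$$E^2\le C+CE\,\|w^{-1/2}J\|. \tag{9}$$

Put $P=\rho^{-1-\varepsilon/2}|p|$. We claim that

$$\|w^{-1/2}J\|\le C\varepsilon\|P\|+C. \tag{10}$$

With $s=\min(\rho(x),\rho(\zeta))$, the bracket in the definition of $J$ is at most $3\varepsilon s^{-1-\varepsilon}+2$. By (6), the constant $2$ contributes at most $C|p(\zeta)|$ to $J(\zeta)$. On the region $\rho(x)\ge\rho(\zeta)/2$ the other term contributes at most $C\varepsilon\rho(\zeta)^{-1-\varepsilon}|p(\zeta)|$.

On the remaining region we have $|x-\zeta|\ge\rho(\zeta)/2$. There we use the elementary bound

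$$\rho(x)^{-1-\varepsilon}\le C\int_{\{\eta\in\Gamma:\ \rho(\eta)<\rho(x)\}}|x-\eta|^{-3}\rho(\eta)^{-2-\varepsilon}\,d\eta,$$

which holds because $\Gamma$ has dimension four. Fubini's theorem and (6) now show that

$$w^{-1/2}J(\zeta)\le C|p(\zeta)|+C\varepsilon P(\zeta)+C\varepsilon\,\rho(\zeta)^{\varepsilon/2-3}\int_{\{\rho(\eta)<\rho(\zeta)\}}\rho(\eta)^{-1-\varepsilon/2}P(\eta)\,d\eta .$$

The last integral operator and its adjoint both map $\rho^{-2}$ to a function bounded by $C\rho^{-2}$. By Schur's test it is bounded on $L_2(\Gamma)$, uniformly for $\varepsilon\le1/2$. This proves (10).

Hardy's inequality on the four-dimensional manifold $\Gamma$ states that

$$\|\rho^{-1-\varepsilon/2}v\|\le C\big\|\rho^{-\varepsilon/2}(|v|+|\nabla v|)\big\|,$$

again uniformly for $\varepsilon\le1/2$. Hence $\|P\|\le C(E+1)$, and (9) becomes $E^2\le C+CE+C\varepsilon E^2$. As $E$ is finite, a fixed small $\varepsilon$ gives $E\le C$. We apply Hardy's inequality to $u$ and let $\delta\to0$ to obtain

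$$\sup_{x_0\in\Gamma}\int_\Gamma|\zeta-x_0|^{-2-\varepsilon}|u_*(\zeta)|^2\,d\zeta<\infty. \tag{11}$$

*Step 4: Continuity.* For $3\le d\le5$ there is $\beta\in(0,1)$ such that

$$\int_{\Gamma\cap B_r}|u_*|\le Cr^{d-2+\beta}\qquad\text{for all balls }B_r.$$

For $d=3,4$ this follows from $H^1(\Gamma)\subset L_6(\Gamma)$. For $d=5$ it follows from (11), with $\beta=\varepsilon/2$. Let $x,\tilde x\in\Omega$ and $s=|x-\tilde x|$. Summing over dyadic radii $r$ and using (4), we obtain

$$|y_*(x)-y_*(\tilde x)|\le C\sum_{r\le Cs}r^\beta+Cs\sum_{r\ge s}r^{\beta-1}\le Cs^\beta .\qquad\square$$

## 5 Unbounded Optimal States for Boundary Control

We construct a solution whose active set contains a line segment normal to the boundary. Let $d\ge6$, write $x=(x',x_d)$, and fix

$$\frac{5-d}2<\kappa<0 .$$

On the upper half-space consider

$$h(x)=c_0\int_{\mathbb R^{d-1}}|x-(\zeta,0)|^{2-d}|\zeta|^{\kappa-1}\,d\zeta,$$

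normalized by $h(0,1)=1$. This function is positive, harmonic, homogeneous of degree $\kappa$, and smooth up to the boundary except at the origin. It satisfies $-\partial_dh(x',0)=c_1|x'|^{\kappa-1}$ with $c_1>0$. We write $h(x)=x_d^\kappa f(|x'|/x_d)$.

**Lemma 5.1.** *There are $\omega_1,\omega_2,\omega_3>0$ and $\alpha_1,\alpha_2,\alpha_3\in\mathbb R$ with*

$$\sum_k\alpha_k=0,\qquad \sum_k\alpha_kf(\omega_ks)>0\ \text{ for all }s>0,\qquad \sum_k\alpha_k\omega_k^{2\kappa+d-3}>0 .$$

*Proof.* As the profile of a convolution of strictly radially decreasing functions, $f$ is strictly decreasing. Harmonicity and homogeneity of $h$ give

$$f(s)=1-\frac{\kappa(\kappa-1)}{2(d-1)}s^2+O(s^4)\quad\text{as }s\to0,$$

and $s^{-\kappa}f(s)$ has a positive limit as $s\to\infty$. Hence, with positive constants independent of $\Lambda\ge1$,

$$f(s)-f(2s)\ge c\min(s^2,s^\kappa),\qquad f(s)-f(\Lambda s)\le C\Lambda^2\min(s^2,s^\kappa).$$

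Take $\tau=c/(2C\Lambda^2)$, $\omega=(1,2,\Lambda)$ and $\alpha=(1-\tau,-1,\tau)$. The first two conditions hold. The exponent $e=2\kappa+d-3$ exceeds $2$, so the third sum $1-\tau-2^e+\tau\Lambda^e$ is positive for large $\Lambda$. □

**Theorem 5.2.** *Let $d\ge6$ and $(5-d)/2<\kappa<0$. There is a problem* (B) *that satisfies Assumption 2.2, with $N=3$, $\sigma=0$, constant leading coefficients and the constraint $y_1+y_2+y_3\ge\psi$, which has the following property. Near a boundary point, $y_{*,1}+y_{*,2}+y_{*,3}-\psi$ is a nonzero homogeneous function of degree $\kappa$. In particular, the optimal state is unbounded.*

*Proof.* Choose a smooth bounded domain $\Omega\subset\{x_d>0\}$ that coincides with the half-space in $B_2(0)$. Let $c\ge0$ be a smooth function that vanishes in $B_1(0)$ but not in all of $\Omega$. With the numbers of Lemma 5.1 set

$$A_k=-\Delta_{x'}-\omega_k^2\partial_d^2+c,\qquad b=(1,1,1),\qquad y^0_k(x)=\alpha_kh(\omega_kx',x_d).$$

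Then $b\cdot y^0$ vanishes on the positive $x_d$-axis and is positive elsewhere in the open half-space. Near the origin, $y_k^0$ is an $H^1$-solution of $A_ky^0_k=0$ with conormal derivative $U_k|x'|^{\kappa-1}$, where $U_k=c_1\alpha_k\omega_k^{\kappa+1}$.

Let $m^0$ be the measure $t^{\kappa+d-4}\,dt$ on the axis $\{(0,t):t>0\}$. Let $p_k^0$ be its potential with respect to the half-space Neumann function of $-\Delta_{x'}-\omega_k^2\partial_d^2$. With positive constants $c_2,c_3$ independent of $k$,

$$p_k^0(x',0)=\frac{c_2}{\omega_k}\int_0^\infty\Big(|x'|^2+\frac{t^2}{\omega_k^2}\Big)^{\frac{2-d}2}t^{\kappa+d-4}\,dt=P_k|x'|^{\kappa-1},\qquad P_k=c_3\,\omega_k^{\kappa+d-4}.$$

The third condition of Lemma 5.1 says that $U\cdot P>0$. Therefore

$$R=\frac{PP^T}{U\cdot P}+\operatorname{Id}-\frac{UU^T}{|U|^2}$$

is symmetric positive definite, and $RU=P$.

Let $\chi\in C_c^\infty(B_1(0))$ be nonnegative and equal to $1$ near the origin. Define

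$$m=\chi m^0,\qquad p_k=\int G_k(\cdot,\xi)\,dm(\xi),\qquad u_*=R^{-1}p|_\Gamma .$$

Near the origin, $p_k-p_k^0$ solves a homogeneous Neumann problem. It is smooth there by even reflection and Weyl's lemma. The support of $m$ meets $\Gamma$ only at $0$, so $u_*$ is smooth on $\Gamma\setminus\{0\}$. Near $0$ it equals $U|x'|^{\kappa-1}$ plus a smooth function. In particular $u_*\in L_2(\Gamma)$.

By boundary regularity, $y_*=Su_*$ is smooth on $\overline\Omega\setminus\{0\}$, and $y_*-y^0$ is smooth near $0$. Hence

$$\psi=b\cdot y_*-\chi\,b\cdot y^0$$

is smooth on $\overline\Omega$. We have $b\cdot y_*\ge\psi$, with equality $m$-a.e.

Let $(u,y)$ be feasible. The state $y$ is continuous in the open set $\Omega$, so $b\cdot y\ge\psi$ holds $m$-a.e. Since $G_k\ge0$ and $p_k\in L_2(\Gamma)$, Fubini's theorem applies and gives

$$\int_\Gamma Ru_*\cdot(u-u_*)=\int_\Omega b\cdot(y-y_*)\,dm=\int_\Omega(b\cdot y-\psi)\,dm\ge0 .$$

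By (1), $(u_*,y_*)$ is the minimizer. □

The multiplier $m$ is of the type described in [16]. It is a measure that integrates every state, although the optimal state is unbounded near a point of its support.

## 6 Homogeneous Solutions and their Localization

For distributed control we place the multipliers on cones. We now split $x=(x',x'')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, and denote the partial Laplacians by $\Delta'$ and $\Delta''$. *Invariant* means invariant under $O(d_1)\times O(d_2)$. For $0<\theta<\pi/2$ and $e>0$ define a measure $\mu_\theta^e$ by

$$\int\varphi\,d\mu_\theta^e=\int_0^\infty r^{e-1}\Big(\text{mean of }\varphi\text{ over }\{|x'|=r\cos\theta,\ |x''|=r\sin\theta\}\Big)\,dr .$$

It is homogeneous of degree $e-d$. Away from the origin it has a smooth positive density on the cone $|x''|=|x'|\tan\theta$.

We will use two elementary facts. First, homogeneous distributions of the same degree $>-d$ coincide if they coincide outside the origin. Second, let $L$ be a homogeneous fourth order operator with constant coefficients and symbol $L(\xi)$. If $\rho$ and $w$ are smooth and $\nabla\rho\neq0$, then

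$$L(\rho_+^3w)=6\,L(\nabla\rho)\,w\,\delta(\rho)+\mathbf 1_{\{\rho>0\}}L(\rho^3w). \tag{12}$$

The next result turns a homogeneous solution of the optimality system into a control problem with smooth data.

**Proposition 6.1.** *Let $A$ be a strongly elliptic homogeneous second order system with constant coefficients. Let $R$ be symmetric positive definite, let $b_1,\dots,b_n$ be linearly independent, and let $2-d/2<\kappa\le0$. Let each $m_i$ be a finite positive combination of measures $\mu_\theta^{\kappa+d-4}$. Suppose that $y^0\in C^2(\mathbb R^d\setminus\{0\})$ is homogeneous of degree $\kappa$ and satisfies*

$$A^*RAy^0=\sum_ib_im_i\ \text{ in }\mathbb R^d,\qquad b_i\cdot y^0\ge0,\qquad b_i\cdot y^0=0\ \text{ on }\operatorname{supp}m_i\setminus\{0\}. \tag{13}$$

*Let $\Omega=B_2(0)$ and $\sigma=0$. Then there are smooth functions $\psi_i$ on $\overline\Omega$, negative on $\Gamma$, such that the solution of* (D) *with the constraints $b_i\cdot y\ge\psi_i$ differs from $y^0$ by a smooth function near the origin. This problem has a Slater point with state in $C_c^\infty(\Omega)$.*

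*Proof.* Let $\chi\in C_c^\infty(B_1)$ be nonnegative and equal to $1$ on $B_{1/2}$. Solve

$$A^*p=\chi\sum_ib_im_i\ \text{ in }\Omega,\qquad p=0\ \text{ on }\Gamma,$$

by convolution with a fundamental solution and a smooth correction of the boundary values. The difference $p-RAy^0$ is smooth in $B_{1/2}$, and $y^0\in H^2_{loc}$ because $\kappa>2-d/2$. Away from the origin the right hand side is locally in $H^{-1}$. Hence $p\in L_2(\Omega)$.

Set $u_*=R^{-1}p$ and let $y_*\in H^2\cap H_0^1$ be its state. Then $y_*-y^0$ is smooth in $B_{1/2}$, and $y_*$ is smooth up to $\Gamma$ outside the supports of the measures $\chi m_i$.

Consider a point $x\ne0$ on one of the cones, with local defining function $\rho$. The symbol of $L=A^*RA$ is invertible. So we can determine the Taylor coefficients of a function $w$ on $\{\rho=0\}$ recursively, such that the first term in (12) equals $\chi\sum_ib_im_i$ and $L(\rho^3w)$ vanishes to infinite order on $\{\rho=0\}$. Borel's lemma provides a smooth $w$ with these coefficients. Then $L(y_*-\rho_+^3w)$ is smooth, and therefore

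$$y_*=v+\rho_+^3w\quad\text{near }x,\qquad v,w\text{ smooth}.$$

Fix $i$. Near every point of $\overline\Omega$ there is a smooth minorant of $b_i\cdot y_*$ that agrees with it on $\operatorname{supp}(\chi m_i)\setminus\{0\}$:

- Near the origin, take $b_i\cdot(y_*-y^0)$.
- Near another point of $\operatorname{supp}(\chi m_i)$, take $b_i\cdot v-\rho^2$.
- Near any remaining point, take a sufficiently negative constant.

A partition of unity combines these into a smooth function $\psi_i\le b_i\cdot y_*$ that is negative on $\Gamma$, with equality $\chi m_i$-a.e. Choose $v_0$ with $b_i\cdot v_0=1$ for all $i$. A large multiple of $v_0$, multiplied by a suitable cut-off function, is a strictly feasible state.

It remains to prove optimality. For $y\in H^2\cap H^1_0$ with interior mollifications $y^\varepsilon$, Green's formula gives

$$\int_\Omega p\cdot Ay=\lim_{\varepsilon\to0}\sum_i\int b_i\cdot y^\varepsilon\,\chi\,dm_i .$$

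If $y$ is feasible, then $b_i\cdot y^\varepsilon\ge\psi_i^\varepsilon$. So the limit is at least $\sum_i\int\psi_i\chi\,dm_i$. For $y=y_*$ it equals this number by dominated convergence. Indeed, $y_*$ is continuous away from $0$, and $|y_*^\varepsilon|\le C|x|^\kappa$ on $B_1$. This bound is $\chi m_i$-integrable because $2\kappa+d-4>0$. Hence (1) holds. □

## 7 Unbounded Optimal States for Distributed Control

Throughout this section let $d\ge7$, $d_1=\lceil d/2\rceil$, $d_2=\lfloor d/2\rfloor$ and $0<\gamma<1/2$. We set

$$\kappa=3-\frac d2+\gamma<0,\qquad e_0=-\kappa,\qquad e_1=\kappa+d-4=\frac d2-1+\gamma .$$

An invariant homogeneous function is determined by its *profile*, which assigns to $\tau\in[0,\pi/2]$ its value at $|x'|=\cos\tau$, $|x''|=\sin\tau$.

We will first choose the multipliers in (13), and then find the state equation and the cost by a separation argument. This is possible because the Fourier transform of $\mu_\theta^{e_1}$ is unbounded on the unit sphere. The condition $\gamma>0$ that causes this is also the restriction on $\kappa$ imposed by Lemma 3.1.

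**Lemma 7.1.** *For $e\in\{e_0,e_1\}$ the Fourier transform of $\mu^e_\theta$ is a locally integrable function of the form $\Phi_e(|\xi'|\cos\theta,|\xi''|\sin\theta)$, homogeneous of degree $-e$. Moreover:*

*(i) The function $W(x)=\Phi_{e_0}(|x'|,|x''|)$ belongs to $C^2(\mathbb R^d\setminus\{0\})$.*

*(ii) The profile of the Fourier transform of $\mu_\theta^{e_1}$ is integrable. It is positive and continuous on $[0,\pi/2]\setminus\{\pi/2-\theta\}$, and tends to $+\infty$ at $\pi/2-\theta$.*

*Proof.* Let $j_n(r)=\Gamma(n/2)(2/r)^{n/2-1}J_{n/2-1}(r)$ be the Fourier transform of the normalized measure on the unit sphere of $\mathbb R^n$. Define

$$\Phi_e(s,t)=\int_0^\infty r^{e-1}j_{d_1}(rs)\,j_{d_2}(rt)\,dr .$$

For $0<e<d/2$ and $0<t<s$, the Weber–Schafheitlin formula [17, §13.4] states that

$$\Phi_e(s,t)=\frac{2^{e-1}\Gamma(\frac{d_1}2)\Gamma(\frac e2)}{\Gamma(\frac{d_1-e}2)}\;s^{-e}\;{}_2F_1\Big(\frac e2,\,1+\frac{e-d_1}2;\,\frac{d_2}2;\,\frac{t^2}{s^2}\Big). \tag{14}$$

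For $0<s<t$ the roles of $(s,d_1)$ and $(t,d_2)$ are exchanged.

The function $j_n$ and its derivatives are $O((1+r)^{-(n-1)/2})$. For $0<e<d/2-1$ the integral is therefore dominated by $C(1+s^{-(d_1-1)/2}t^{-(d_2-1)/2})$. With $s=|\xi'|\cos\theta$ and $t=|\xi''|\sin\theta$ this bound is locally integrable in $\xi$. So $\Phi_e$ represents the Fourier transform for these $e$. By analytic continuation in $e$, the hypergeometric expressions represent it on the open set $\{s\ne t\}$ for all $e>0$. They are smooth in $\xi$ on this set, including the points where $\xi'=0$ or $\xi''=0$.

Now let $s,t$ range over a compact subset of $(0,\infty)$. For $e=e_0$ the integrand and its derivatives up to second order in $(s,t)$ are $O(r^{-1-\gamma})$ as $r\to\infty$. This proves (i). For $e=e_1$ the integrand equals

$$c(s,t)\,r^{\gamma-1}\big[\cos(r(s-t)-\phi_1)+\cos(r(s+t)-\phi_2)\big]+O(r^{\gamma-2})$$

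with constant phases $\phi_1,\phi_2$. The truncated integrals are thus uniformly bounded by $C|s-t|^{-\gamma}$. By dominated convergence the Fourier transform is an integrable function near $\{s=t>0\}$ as well. There is no contribution at the origin, since $-e>-d$.

Finally, $0<d_i-e_1<2$ for $i=1,2$. So for $e=e_1$ the prefactor and the three parameters $a,b,c$ of ${}_2F_1$ are positive on both sides of the cone, and $a+b-c=\gamma>0$. The hypergeometric series is therefore positive and diverges as its argument tends to $1$. This proves (ii). □

Let $Y$ be the Banach space of real invariant functions in $C^2(\mathbb R^d\setminus\{0\})$ that are homogeneous of degree $\kappa$, with the $C^2$-norm on the unit sphere. For $0<\tau<\pi/2$ put

$$W_\tau(x)=W(x'\cos\tau,\,x''\sin\tau).$$

This is an element of $Y$ that depends continuously on $\tau$. Let $d\lambda=c_d\cos^{d_1-1}\tau\,\sin^{d_2-1}\tau\,d\tau$, with a normalizing constant $c_d>0$.

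**Lemma 7.2.** *Let $g$ be real, invariant and homogeneous of degree $-d-\kappa$. Suppose that its profile is integrable, and bounded near $0$ and $\pi/2$. Then its inverse Fourier transform is*

$$\mathcal Tg=\int_0^{\pi/2}g(\tau)\,W_\tau\,d\lambda(\tau),$$

*and this integral converges absolutely in $Y$. The functions $W_\tau$, with $\tau$ in any dense subset of $(0,\pi/2)$, span a dense subspace of $Y$.*

*Proof.* Homogeneity of $W$ gives $\|W_\tau\|_Y\le C\min(\cos\tau,\sin\tau)^{\kappa-2}$. This is $\lambda$-integrable because $\kappa-2+d_i-1\ge\gamma-1/2>-1$. In polar coordinates, $g$ is a constant multiple of $\int g(\tau)\mu_\tau^{e_0}\,d\lambda(\tau)$. The formula now follows from Lemma 7.1.

Functions that are smooth outside the origin are dense in $Y$. The Fourier transform of such a function is smooth outside the origin and homogeneous of degree $-d-\kappa>-d$ (cf. [13, Theorems 7.1.16 and 7.1.18]). So the function has the form $\mathcal Tg$ and lies in the closed span of the $W_\tau$. Continuity in $\tau$ completes the proof. □

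**Theorem 7.3.** *Let $d\ge7$, $0<\gamma<1/2$ and $\kappa=3-d/2+\gamma$. There is a problem* (D) *on a ball that satisfies Assumption 2.1, has $\sigma=0$, and has the following properties.*

*(i) $A$ is diagonal, with entries $-\Delta'-c\Delta''$ for constants $c\in(1,2]$.*

*(ii) The state constraint consists of two inequalities $b_i\cdot y\ge\psi_i$ with smooth $\psi_i$, and there is a smooth Slater point.*

*(iii) Near the center of the ball, $y_*$ is the sum of a smooth function and a nonzero homogeneous function of degree $\kappa<0$. In particular, $y_*$ is unbounded.*

*Proof.* *Step 1: The multipliers.* For a finite set $\Theta\subset(0,\pi/2)$, let $Y_\Theta\subset Y$ consist of the functions whose profile vanishes on $\Theta$ together with its first derivative. This is a closed subspace of finite codimension. Let $P_\Theta\subset Y_\Theta$ consist of the functions whose profile is positive outside $\Theta$ and has positive second derivative on $\Theta$. It is a convex cone that is open in $Y_\Theta$. It contains the function with profile $\prod_{\theta\in\Theta}(\cos2\tau-\cos2\theta)^2$.

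Put $\Theta_1=\{\pi/4\}$. A dense subspace of $Y$ has dense intersection with $Y_{\Theta_1}$ and maps onto $Y/Y_{\Theta_1}$. By Lemma 7.2 there is therefore a finite set $T\subset(0,\pi/2)\setminus\{\pi/4\}$ such that $V=\operatorname{span}\{W_\tau:\tau\in T\}$ satisfies

$$V\cap P_{\Theta_1}\ne\emptyset,\qquad V+Y_{\Theta_1}=Y. \tag{15}$$

Define

$$\Theta_2=\{\pi/2-\tau:\tau\in T\},\qquad m_i=\sum_{\theta\in\Theta_i}\mu_\theta^{e_1}\quad(i=1,2).$$

Let $M=(M_1,M_2)^T$ be the profile of $(\hat m_1,\hat m_2)^T$. By Lemma 7.1(ii) both components are positive. $M_1$ becomes infinite only at $\pi/4$, and $M_2$ becomes infinite exactly at the points of $T$.

*Step 2: A family of state equations.* Let $c_l=1+1/l$ and $a_l(\tau)=(\cos^2\tau+c_l\sin^2\tau)^{-1}$. For $\ell\in\mathbb N$ and a symmetric positive definite $2\ell\times2\ell$ matrix $Q$, set

$$B=\begin{pmatrix}a_1&\cdots&a_\ell&0&\cdots&0\\0&\cdots&0&a_1&\cdots&a_\ell\end{pmatrix},\qquad k_Q=BQB^T .$$

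As $\ell$ and $Q$ vary, the functions $k_Q$ form a convex cone. To add two of them, pad the smaller matrix with zeros.

This cone is uniformly dense in the set of continuous, symmetric, positive semidefinite $2\times2$ matrix functions $k$ on $[0,\pi/2]$. To see this, put $t=\sin^2\tau$, and let $\eta$ be a measure on $[0,1]$ that annihilates all $a_l$. The analytic function $z\mapsto\int(1+zt)^{-1}d\eta(t)$ vanishes at all points $1/l$. So all moments of $\eta$ vanish, and $\eta=0$. Thus the $a_l$ span a dense subspace of $C[0,\pi/2]$. We may therefore approximate $k^{1/2}$ by $BD$ with a constant $2\ell\times2$ matrix $D$, and take $Q=DD^T+\varepsilon\operatorname{Id}$.

*Step 3: Separation.* We claim that the convex cones

$$\mathcal C=\{\mathcal T(k_QM):\ \ell,Q\text{ as above}\},\qquad \mathcal P=P_{\Theta_1}\times P_{\Theta_2}$$

in $Y\times Y$ intersect. Suppose that they do not, so that $0\notin\mathcal P-\mathcal C$.

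The linear span $Z$ of $\mathcal P-\mathcal C$ contains $Y_{\Theta_1}\times Y_{\Theta_2}$ as a subspace of finite codimension, so $Z$ is closed. Finitely many elements of $\mathcal C$ span $Z$ modulo this subspace, and $\mathcal P$ is open in it. Hence $\mathcal P-\mathcal C$ has interior points in $Z$. The Hahn–Banach theorem gives a nonzero $\nu=(\nu_1,\nu_2)\in Y^*\times Y^*$ with $\nu\ge0$ on $\mathcal P$ and $\nu\le0$ on $\mathcal C$.

The functions $g_i(\tau)=\langle\nu_i,W_\tau\rangle$ are continuous on $(0,\pi/2)$. By Step 2 and Lemma 7.2, the vector $g=(g_1,g_2)^T$ satisfies

$$\int_0^{\pi/2}g\cdot kM\,d\lambda\le0\qquad\text{for all continuous symmetric }k\ge0 .$$

Choose $k=\varphi\,vv^T$ with $\varphi\ge0$ and $v\in\mathbb R^2$. It follows that $(v\cdot g)(v\cdot M)\le0$ for all $v$, at every $\tau\notin T\cup\{\pi/4\}$. This is impossible for linearly independent vectors $g(\tau)$ and $M(\tau)$. Hence

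$$g_1M_2=g_2M_1\qquad\text{on }(0,\pi/2)\setminus(T\cup\{\pi/4\}). \tag{16}$$

As $\tau$ approaches a point of $T$, the right hand side stays bounded while $M_2\to\infty$. So $g_1=0$ on $T$, which means that $\nu_1$ vanishes on $V$.

The functional $\nu_1$ is nonnegative on $P_{\Theta_1}$, which is open in $Y_{\Theta_1}$. By (15) it vanishes at a point of this set. So it vanishes on $Y_{\Theta_1}$, and then on all of $Y$ by the second part of (15). Now (16) and $M_1>0$ give $g_2=0$, and Lemma 7.2 gives $\nu_2=0$. This contradiction proves the claim.

*Step 4: Conclusion.* Choose $\ell$ and $Q$ with $\mathcal T(k_QM)\in\mathcal P$. With $N=2\ell$ and $A_l=-\Delta'-c_l\Delta''$ define

$$A=\operatorname{diag}(A_1,\dots,A_\ell,A_1,\dots,A_\ell),\qquad R=Q^{-1}.$$

Let $b_1\cdot y$ be the sum of the first $\ell$ components of $y$, and $b_2\cdot y$ the sum of the last $\ell$. Let $y^0$ be the inverse Fourier transform of

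$$A(\xi)^{-1}QA(\xi)^{-1}(b_1\hat m_1+b_2\hat m_2).$$

This expression is homogeneous of degree $-e_1-4=-d-\kappa$, so Lemma 7.2 shows that $y^0\in Y^N$. By construction,

$$A^*RAy^0=b_1m_1+b_2m_2,\qquad (b_1\cdot y^0,\ b_2\cdot y^0)=\mathcal T(k_QM)\in\mathcal P .$$

Hence $y^0\neq0$ satisfies (13). Proposition 6.1 completes the proof. □

## 8 An Explicit Example with a Single Constraint

In higher dimensions one inequality suffices, and the singular solution can be written down. The operators we use are of a similar type to those with sign changing fundamental solutions in [12, 15].

**Lemma 8.1.** *Let $\alpha\ge0$ and $q\ge\alpha+3$ be integers, and let $d_1=\alpha+8$, $d_2=q$. The operator*

$$L=q(q+2)\,\Delta'^2-2(\alpha+2)(q+2)\,\Delta'\Delta''+(\alpha+2)(\alpha+4)\,\Delta''^2$$

*is elliptic, with positive symbol. The function*

$$y^0(x)=\frac{(|x'|^2-|x''|^2)_+^3}{|x'|^{\alpha+6}},$$

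*understood as zero for $|x'|\le|x''|$, is nonnegative, of class $C^2$ outside the origin, and homogeneous of degree $-\alpha$. It satisfies $Ly^0=c\,\mu_{\pi/4}^{d-4-\alpha}$ with $c>0$.*

*Proof.* The discriminant condition for positivity of the symbol is $(\alpha+2)(q+2)<q(\alpha+4)$. It is equivalent to $q>\alpha+2$.

Write $s=|x'|$, $t=|x''|$ and $z=t^2/s^2$. For $t<s$ we have $y^0=s^{-\alpha}(1-z)^3$. The rules $\Delta's^a=a(a+\alpha+6)s^{a-2}$ and $\Delta''t^a=a(a+q-2)t^{a-2}$ give

$$\begin{aligned}
\Delta'^2y^0&=24\,s^{-\alpha-4}\,(\alpha+2)\,[\alpha-(\alpha+4)z],\\
\Delta'\Delta''y^0&=24\,s^{-\alpha-4}\,[q(\alpha+2)-(q+2)(\alpha+4)z],\\
\Delta''^2y^0&=24\,s^{-\alpha-4}\,(q+2)\,[q-(q+4)z].
\end{aligned}$$

In $Ly^0$ the constant term carries the factor $\alpha-2(\alpha+2)+(\alpha+4)=0$. The coefficient of $z$ carries the factor $q-2(q+2)+(q+4)=0$. So $Ly^0=0$ for $t<s$.

Now apply (12) with $\rho=s^2-t^2$ and $w=s^{-\alpha-6}$. Outside the origin, $Ly^0$ is a positive invariant measure on the cone $\{s=t\}$. It is homogeneous of degree $-\alpha-4>-d$, which proves the claim. □

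For instance, in $\mathbb R^9\times\mathbb R^4$ we obtain, after dividing $L$ by $3$,

$$L=8\Delta'^2-12\Delta'\Delta''+5\Delta''^2,\qquad y^0=\frac{(|x'|^2-|x''|^2)_+^3}{|x'|^7}.$$

**Theorem 8.2.** *Let $\Omega=B_2(0)\subset\mathbb R^d$. For each of the following two types there is a problem with a discontinuous solution if $d\ge11$, and a problem with an unbounded solution if $d\ge13$. In all cases $\psi$ is smooth on $\overline\Omega$ and negative on $\Gamma$.*

*(i) Minimize $\frac12\|u\|^2$ over complex valued controls, subject to*

$$-a'\Delta'y-a''\Delta''y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad\operatorname{Re}y\ge\psi,$$

*where $a',a''$ are complex constants with positive real part.*

*(ii) Minimize $\langle Ly,y\rangle$ over real valued $y\in H^2_0(\Omega)$ with $y\ge\psi$, where $L$ is a scalar homogeneous elliptic operator of fourth order with constant real coefficients and positive symbol.*

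*Proof.* Apply Lemma 8.1 with $\alpha=0$, $q=d-8$ for $d\ge11$, and with $\alpha=1$, $q=d-9$ for $d\ge13$. In the first case $y^0$ is nonconstant and homogeneous of degree zero, so it has no continuous representative near $0$. In the second case it is unbounded. In both cases $\kappa=-\alpha>2-d/2$.

(i): Set

$$a'=\sqrt{q(q+2)}\,e^{i\phi},\qquad a''=\sqrt{(\alpha+2)(\alpha+4)}\,e^{-i\phi}.$$

By ellipticity of $L$ we can choose $\phi\in(\pi/4,\pi/2)$ with $|a'||a''|\cos2\phi=-(\alpha+2)(q+2)$. Identify $\mathbb C$ with $\mathbb R^2$. Then $A=-a'\Delta'-a''\Delta''$ is a strongly elliptic real system, and $A^*A=L\operatorname{Id}$. Proposition 6.1 applies to $(y^0,0)$ with $R=\operatorname{Id}$ and $b_1=(1,0)$.

(ii): Let $m=Ly^0$, and take $\chi$ as in the proof of Proposition 6.1. Solve $Ly_*=\chi m$ with $y_*=\partial_\nu y_*=0$ on $\Gamma$. Then $y_*-y^0$ is smooth near the origin. The local representation near the cone and the construction of $\psi$ in that proof use only this fourth order equation. They give $y_*\in H_0^2(\Omega)$ and a smooth $\psi\le y_*$, negative on $\Gamma$, with equality $\chi m$-a.e. The same mollification argument shows that

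$$\langle Ly_*,y\rangle\ge\int\psi\chi\,dm=\langle Ly_*,y_*\rangle\qquad\text{for all feasible }y.$$

Hence $y_*$ is the unique minimizer. □

## 9 Conclusion and Outlook

For the classes (B) and (D) we have found the exact range of dimensions in which smooth data lead to a continuous optimal state. It is $d\le5$ for boundary control, and $d\le6$, in the interior, for distributed control. Within this range, which includes the three-dimensional model problem of [16] with smooth data, discontinuous states occur only as competitors. Beyond it the minimizer itself can be unbounded, even with constant leading coefficients and a Slater point. In such cases a multiplier theory for discontinuous states is indispensable, and no discretization with bounded states converges in $L_\infty$.

Several questions remain. For distributed control with a single inequality, our results leave continuity open in the dimensions $7\le d\le10$. Theorem 4.2 uses the positivity estimate (6), so its extension to several constraints, or to systems coupled in the differential operator, needs a further idea. All our control counterexamples have at least two real state components. Finally, the critical dimensions for parabolic systems have yet to be determined.
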